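\documentclass[11pt]{scrartcl}
\usepackage{mathtools,amssymb,amsmath,amsthm,mathrsfs}
\usepackage{fullpage,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathscr{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Making Near-Best Neural Network Approximation Continuous\\ Using Overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

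\begin{abstract}
Best approximations by neural networks cannot be chosen continuously in the target function.
In this paper, we determine, up to logarithmic factors, how much extra width removes this obstruction for shallow ReLU networks without biases under Gaussian inputs in $\R^d$.
We construct one continuous map from $L^2$ to the parameters of a network of width $O(\delta^{-2}dn\log^5(2n/\eps))$.
For every target, its error is within a factor $1+\delta$ of the error of every network with $n$ neurons, up to a penalty of $\eps$ times one plus the path norm of that network.
No separation or conditioning of the neurons is assumed.
Conversely, for polynomially small $\eps$, every such map needs width $d\lfloor n/2\rfloor$, even if its weights are unrestricted.
\end{abstract}

\section{Introduction}
An approximation scheme should react to a small change of the target with a small change of its parameters.
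The weakest form of this requirement is continuity, on which the theory of nonlinear widths is built \cite{DHM89}.
For neural networks, the requirement is not harmless.
Kainen, K\r{u}rkov\'a and Vogt showed that typical shallow networks admit no continuous best approximation in $L^p$, $1<p<\infty$.
For finitely many available units, they even excluded continuous maps that stay within an additive constant of the best error \cite{KKV99,KKV01}.
For deep ReLU networks, continuity halves the approximation exponent on Lipschitz functions \cite{Y18}, so that the number of weights has to be squared to compensate for it.
We refer to \cite{DHP21} for a survey.

The negative results for shallow networks compare networks of equal width.
They leave open whether a moderately wider network can follow the best narrow one continuously, and how much wider it has to be.
Our aim is to answer this question.
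Let $\gamma=\mathcal N(0,I_d)$ with $d\ge2$, let $\Hi=L^2(\gamma)$ with norm $\Vert\cdot\Vert$, and denote by
\[
R(a,w)(x)=\sum_{j=1}^N a_j\,(w_j\cdot x)_+,\qquad (a,w)\in\R^N\times(\R^d)^N,
\]
the ReLU network of width $N$.
As benchmark, we use
\begin{equation}\label{eq:bench}
E_{n,\eps}(f)\coloneqq\inf_{(a,w)\in\R^n\times(\R^d)^n}\Bigl\{\Vert f-R(a,w)\Vert+\eps\Bigl(1+\sum_{j=1}^n|a_j||w_j|\Bigr)\Bigr\},
\end{equation}
where the sum is called the path norm.
For $\eps=0$, this is the error of best approximation by $n$ neurons.
Our bounds depend on $\eps$ only logarithmically, so the penalty can be made negligible for all networks with polynomially bounded weights.
We look for a map $A\colon\Hi\to\R^N\times(\R^d)^N$ with $N$ as small as possible such that
\begin{itemize}
\item $A$ is continuous;
\item $\Vert f-R(A(f))\Vert\le(1+\delta)E_{n,\eps}(f)$ for every $f\in\Hi$.
\end{itemize}

We prove an upper and a lower bound.
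Theorem~\ref{thm:upper} provides such a map with
\[
N=O\bigl(\delta^{-2}\,d\,n\,\log^5(2n/\eps)\bigr).
\]
Theorem~\ref{thm:lower} shows that $N\ge d\lfloor n/2\rfloor$ is necessary for polynomially small $\eps$, also if $1+\delta$ is replaced by a larger constant.
Hence, up to logarithms, continuity costs a factor $d$ in the width.
For arbitrary input distributions, biases and Lipschitz activations, the same tools give a weaker bound that is quadratic in $n$, see Proposition~\ref{prop:general}.

Note that the guarantee holds for each individual target.
This distinguishes it from worst-case rates on a model class, such as those in \cite{Ba17,B93,SX24}, which moreover come without a continuous choice of the parameters, see the discussion in \cite{M20}.
For example, if $f$ is itself a network with $n$ neurons, a class-wise rate requires a width polynomial in the inverse accuracy, whereas ours is polylogarithmic in it.
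Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW22} construct Lipschitz schemes that attain the entropy rate of any compact class in a Hilbert space, but their decoder is not a network.
Continuous selections have also been studied for wavelet expansions \cite{DKLT93} and for univariate splines and rational functions \cite{AT21}.
To our knowledge, no near-best continuous selection was known for multivariate networks.

The main difficulty is that neurons can cancel each other to high order.
Consequently, two nearly optimal networks may have very different parameters, and one cannot pass between them by exchanging one neuron at a time.
Mixing complete networks with target-dependent weights restores continuity, but multiplies the width by the number of components.
We show that such a mixture can be compressed.
It suffices to keep the locations that most components use, since everything else is a combination of simple local pieces with small total weight.

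\paragraph{Outline}
Section~\ref{sec:Pre} collects notation and standard tools.
The structural result for mixtures of nearly optimal networks is proved in Section~\ref{sec:Structure}.
In Section~\ref{sec:Select}, we turn it into a continuous selection.
The lower bound is the subject of Section~\ref{sec:Lower}, and Section~\ref{sec:Concl} lists what remains open.

\section{Preliminaries}\label{sec:Pre}
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm or the cardinality of a set, and $\dist(\theta,\emptyset)=\infty$.

\paragraph{Even Networks and Gated Units}
Since $t_+=(t+|t|)/2$, every network is the sum of a linear function and a function
\[
g_\lambda(x)\coloneqq\sum_\theta\lambda_\theta\,|\theta\cdot x|,
\]
where $\lambda$ is a finitely supported signed measure on $\Sph^{d-1}$.
We can choose $\lambda$ \emph{symmetric}, i.e., $\lambda_{-\theta}=\lambda_\theta$.
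For unit vectors with $t=\theta\cdot\theta'$, the arc-cosine formula \cite{CS09} reads
\begin{equation}\label{eq:arccos}
\int|\theta\cdot x|\,|\theta'\cdot x|\dx\gamma(x)=\frac2\pi\bigl(\sqrt{1-t^2}+t\arcsin t\bigr)=\sum_{l\text{ even}}\kappa_lt^l .
\end{equation}
The second derivative of this function is $\frac2\pi(1-t^2)^{-1/2}$.
Thus, $\kappa_0=\frac2\pi$ and $\kappa_{2m+2}=\frac2\pi\binom{2m}{m}4^{-m}/((2m+1)(2m+2))$, so that $\kappa_l\ge c(1+l)^{-5/2}$ for even $l$.

A \emph{gated unit}, compare \cite{FMS19}, is a function
\[
G(\theta,v)(x)\coloneqq(v\cdot x)\sign(\theta\cdot x),\qquad\theta\in\Sph^{d-1},\ v\in\R^d .
\]
It is linear in $v$, has norm $|v|$, and $G(\theta,\theta)(x)=|\theta\cdot x|$.
For a finite set $Y\subset\Sph^{d-1}$, let $W_Y$ be the span of all $G(\theta,v)$ with $\theta\in Y$ and $v\in\R^d$.
We frequently use
\begin{equation}\label{eq:wedge}
\Vert G(\theta,v)-G(\theta',v)\Vert\le2|v|\,|\theta-\theta'|^{1/2},\qquad
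\Vert G(\theta,\theta)-G(\theta',\theta)\Vert\le2|\theta-\theta'|^{3/2}.
\end{equation}
To see this, let $V$ be the set where $\theta\cdot x$ and $\theta'\cdot x$ have different signs.
It has measure $\angle(\theta,\theta')/\pi\le|\theta-\theta'|/2$ and depends only on the direction of the projection of $x$ onto a plane containing $\theta$ and $\theta'$.
The length of this projection and the orthogonal component of $x$ are independent of that direction.
Hence, $\int_V(v\cdot x)^2\dx\gamma\le2|v|^2\gamma(V)$, which is the first estimate.
The second one follows from it, since $|\theta\cdot x|\le|(\theta-\theta')\cdot x|$ on $V$.

\paragraph{Gaussian Kernels}
For $\omega>0$, the kernel $K_\omega(\theta,\theta')\coloneqq\exp(-|\theta-\theta'|^2/(2\omega^2))$ is positive semi-definite on every Hilbert space.
For a finitely supported signed measure $\lambda$, we write
\[
K_\omega\lambda(\theta)\coloneqq\sum_{\theta'}K_\omega(\theta,\theta')\lambda_{\theta'},\qquad
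\D_\omega(\lambda)^2\coloneqq\sum_{\theta,\theta'}K_\omega(\theta,\theta')\lambda_\theta\lambda_{\theta'} .
\]
Further, let $\rho_{\omega,\theta}$ be the density on $\R^d\times\R^d$ of two independent $\mathcal N(\theta,\omega^2I_d)$ vectors, and set $F_\omega^\lambda\coloneqq\sum_\theta\lambda_\theta\rho_{\omega,\theta}$.

\paragraph{Continuous Selections}
Let $\Z$ be a metric space and $\Theta$ a finite set.
We call a map $Y$ from $\Z$ to the subsets of $\Theta$ \emph{open} if $\{\zeta:\theta\in Y(\zeta)\}$ is open for every $\theta$, and \emph{closed} if all these sets are closed.
For instance, the support of a continuous map $\Z\to\R^\Theta$ is open.

We need the following \emph{selection principle}, which goes back to Browder \cite{Br68}.
Assume that the sets $\mathcal C(\zeta)\subset\R^q$, $\zeta\in\Z$, are nonempty and convex, and that the fiber $\{\zeta:y\in\mathcal C(\zeta)\}$ is open for every $y\in\R^q$.
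Then, there is a continuous map $y$ with $y(\zeta)\in\mathcal C(\zeta)$.
Indeed, one averages the points $y$ with a locally finite partition of unity subordinate to their fibers.

\paragraph{Two Geometric Results}
The \emph{$M^*$ bound}, see \cite{PT86} and \cite[Theorem 9.4.2]{V18}, states that a bounded set $\mathcal K\subset\R^q$ and an $m\times q$ matrix $T$ with independent standard normal entries satisfy
\begin{equation}\label{eq:Mstar}
\E\diam(\mathcal K\cap\ker T)\le\frac{C}{\sqrt m}\,\E\sup_{y\in\mathcal K}\xi\cdot y,\qquad\xi\sim\mathcal N(0,I_q).
\end{equation}
The \emph{Borsuk--Ulam theorem for products} \cite{FH88,R96} concerns continuous maps $\Psi_1,\dots,\Psi_k\colon(\Sph^m)^k\to\R^m$.
If each $\Psi_i$ is odd in the $i$-th variable and even in the others, then they have a common zero.

\section{Analyzing Mixtures of Nearly Optimal Networks}\label{sec:Structure}
The function $g_\lambda$ determines $\lambda$ only in a very unstable way.
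Our first result shows that it does control Gaussian smoothings of $\lambda$ in total variation, with constants that depend neither on the dimension nor on the distances between the neurons.
A rank argument as in part (ii) also appears in \cite{Vy20}.

\begin{Proposition}\label{prop:smooth}
Let $\lambda$ be a finitely supported, symmetric signed measure on $\Sph^{d-1}$. Then, it holds
\begin{enumerate}[(i)]
\item $\int_0^1\D_\omega(\lambda)^2\,\omega^2\dx\omega\le C\Vert g_\lambda\Vert^2$,
\item $\Vert F_\omega^\lambda\Vert_{L^1(\R^{2d})}\le|\supp\lambda|^{1/2}\,\D_\omega(\lambda)$ for every $\omega>0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) Set $S_l\coloneqq\sum_{\theta,\theta'}\lambda_\theta\lambda_{\theta'}(\theta\cdot\theta')^l=|\sum_\theta\lambda_\theta\theta^{\otimes l}|^2\ge0$.
By symmetry, $S_l=0$ for odd $l$, and \eqref{eq:arccos} gives $\Vert g_\lambda\Vert^2=\sum_{l\text{ even}}\kappa_lS_l$.
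On the sphere, we have $K_\omega(\theta,\theta')=\exp(L(\theta\cdot\theta'-1))$ with $L=\omega^{-2}$. Therefore,
\[
\int_0^1\D_\omega(\lambda)^2\omega^2\dx\omega=\frac12\sum_{l\text{ even}}\frac{S_l}{l!}\int_1^\infty\exp(-L)L^{l-5/2}\dx L .
\]
The coefficient of $S_0$ is at most $1$.
For $l\ge2$, the coefficient of $S_l$ is at most $\Gamma(l-3/2)/l!\le Cl^{-5/2}\le C\kappa_l$.

(ii) The functions $\psi_\theta\coloneqq\rho_{\omega,\theta}^{1/2}\in L^2(\R^{2d})$ satisfy $\langle\psi_\theta,\psi_{\theta'}\rangle^2=K_\omega(\theta,\theta')$.
Hence, the self-adjoint operator $\sum_\theta\lambda_\theta\psi_\theta\otimes\psi_\theta$ has Hilbert--Schmidt norm $\D_\omega(\lambda)$ and rank at most $|\supp\lambda|$.
Write it as $\sum_k\mu_k\chi_k\otimes\chi_k$ with orthonormal $\chi_k$ in the span of the $\psi_\theta$.
The two integral kernels are continuous, so they agree on the diagonal, i.e., $F_\omega^\lambda=\sum_k\mu_k\chi_k^2$.
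Thus, $\Vert F^\lambda_\omega\Vert_{L^1}\le\sum_k|\mu_k|$, and the Cauchy--Schwarz inequality yields the claim.
\end{proof}

\paragraph{Scales and Molecules}
From now on, fix $n\ge1$ and $\eps\in(0,\frac12]$, and set
\[
\Lambda\coloneqq\log(2n/\eps),\qquad\eta\coloneqq\exp(-3\Lambda),\qquad s_j\coloneqq6\sqrt\Lambda\,2^{-j},\qquad r_j\coloneqq30\Lambda\,2^{-j}.
\]
Note that $\Lambda\ge\log(4n)>1$ and $s_j\le r_j$.
Let $J\le C\Lambda$ be the first index with $r_J\le\eps$.
We choose an $\eps$-net $\Theta=-\Theta$ of $\Sph^{d-1}$ with $|\Theta|\le2(3/\eps)^d$ and denote by $\mathcal X$ the family of nonempty sets $X=-X\subset\Theta$ with $|X|\le2n$.
The set $\M\subset\Hi$ of \emph{molecules} consists of the functions
\[
\pm G(\theta,v),\qquad\pm\frac{G(\theta,v)-G(\theta',v)}{|\theta-\theta'|^{1/2}},\qquad\pm\frac{G(\theta,\theta)-G(\theta',\theta)}{|\theta-\theta'|^{3/2}}
\]
with $\theta,\theta',v\in\Theta$ and $\theta\ne\theta'$.
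Each molecule involves at most two gated units and has norm at most $2$ by \eqref{eq:wedge}.
Both $\log|\Theta|$ and $\log|\M|$ are bounded by $Cd\Lambda$.

Given a probability vector $\varphi$ on $\mathcal X$, we call $\theta\in\Theta$ \emph{$j$-frequent} if
\begin{equation}\label{eq:frequent}
\sum_{X:\,\dist(\theta,X)\le2s_j}\varphi_X\ge\frac12 .
\end{equation}
The next proposition is the core of the paper.
Its proof sums over scales in the manner of sparse recovery in transport distances \cite{IP11}.
Grids would lose powers of $d$, so we use Gaussian noise followed by a nearest point map instead.

\begin{Proposition}\label{prop:structure}
Let $\varphi$ be a probability vector on $\mathcal X$, $f\in\Hi$ and $e>0$.
For every $X$ with $\varphi_X>0$, let $\lambda^X$ be a symmetric signed measure supported in $X$ with
\[
\Vert f-g_{\lambda^X}\Vert\le e\quad\text{and}\quad\eps\Vert\lambda^X\Vert_1\le e .
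\]
Assume that $Y\subset\Theta$ satisfies $\dist(\theta,Y)\le r_j$ for all $j=0,\dots,J$ and all $j$-frequent $\theta$.
Then, it holds for every $X$ with $\varphi_X>0$ that
\[
g_{\lambda^X}\in W_Y+C_0\sqrt n\,\Lambda^2e\,\conv(\M),
\]
where $C_0$ is an absolute constant.
\end{Proposition}
\begin{proof}
Fix $X$ and write $\lambda=\lambda^X$.
Below, $X'$ ranges over the sets with $\varphi_{X'}>0$.
The set in the claim is closed and convex.
By the separation theorem, it suffices to prove $|\langle h,g_\lambda\rangle|\le C_0\sqrt n\Lambda^2e$ for every $h\in\Hi$ with $h\perp W_Y$ and $|\langle h,m\rangle|\le1$ for all $m\in\M$.
Define $p\colon\Theta\to\R^d$ by $p(\theta)\cdot v=\langle h,G(\theta,v)\rangle$.
As $\Theta$ is a $\frac12$-net, we have for all $\theta,\theta'\in\Theta$ that
\begin{equation}\label{eq:jet}
|p(\theta)|\le2,\qquad|p(\theta)-p(\theta')|\le2|\theta-\theta'|^{1/2},\qquad|(p(\theta)-p(\theta'))\cdot\theta|\le|\theta-\theta'|^{3/2}.
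\end{equation}
Moreover, $p=0$ on $Y$ and $\langle h,g_\lambda\rangle=\sum_{\theta\in X}\lambda_\theta\,p(\theta)\cdot\theta$.

\emph{Step 1: Noise levels.}
Set $\Delta(\omega)\coloneqq\sum_{X'}\varphi_{X'}\D_\omega(\lambda-\lambda^{X'})^2$.
For $j=0,\dots,J$, choose $\omega_j\in(2^{-j-1},2^{-j}]$ such that $\Delta(\omega_j)$ is at most the mean of $\Delta$ over this interval.
Since $\Vert g_\lambda-g_{\lambda^{X'}}\Vert\le2e$, Proposition~\ref{prop:smooth}(i) gives
\begin{equation}\label{eq:levels}
\sum_{j=0}^J2^{-3j}\Delta(\omega_j)\le8\int_0^1\Delta(\omega)\omega^2\dx\omega\le Ce^2 .
\end{equation}
For nonempty $Z\subset\Theta$, let $\pi_Z\colon\R^d\to Z$ be the nearest point map, with ties broken by a fixed order.
Let $\xi\sim\mathcal N(0,I_d)$.
A point $y\ne\theta$ is at least as close to $\theta+\omega\xi$ as $\theta$ only if $\omega\xi\cdot(y-\theta)\ge|y-\theta|^2/2$.
This has probability at most $\exp(-|y-\theta|^2/(8\omega^2))$.
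Hence, if $|Z|\le4n$ and $\theta\in Z$, then
\begin{equation}\label{eq:decode}
\Prob\bigl(|\pi_Z(\theta+\omega_j\xi)-\theta|>s_j\bigr)\le4n\exp(-9\Lambda/2)\le\eta .
\end{equation}

\emph{Step 2: Telescoping.}
For $j=0,\dots,J$ and $z\in\R^d$, define
\[
q_j(z)\coloneqq\begin{cases}p(\pi_X(z))&\text{if }\dist(\pi_X(z),Y)>2r_j,\\0&\text{otherwise.}\end{cases}
\]
Let $\theta\in X$ and $|\pi_X(z)-\theta|\le s_j$.
Since $p=0$ on $Y$ and $s_j\le r_j$, we observe:
\begin{enumerate}[(a)]
\item $q_j(z)=p(y)$ for some $y\in\Theta$ with $|y-\theta|\le3r_j$;
\item if $\dist(\theta,Y)\le r_j$, then $q_j(z)=0$.
\end{enumerate}
Set $u_j(\theta)\coloneqq\theta\cdot\E q_j(\theta+\omega_j\xi)$, as well as $q_{-1}\coloneqq0$ and $u_{-1}\coloneqq0$.
By (a), \eqref{eq:jet} and \eqref{eq:decode}, it holds $|u_J(\theta)-p(\theta)\cdot\theta|\le(3r_J)^{3/2}+4\eta\le C\eps$ on $X$.
As $\eps\Vert\lambda\Vert_1\le e$, we obtain
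\begin{equation}\label{eq:tele}
|\langle h,g_\lambda\rangle|\le Ce+\sum_{j=0}^J|I_j|,\qquad I_j\coloneqq\sum_{\theta\in X}\lambda_\theta\bigl(u_j(\theta)-u_{j-1}(\theta)\bigr).
\end{equation}

\emph{Step 3: Size of one increment.}
Fix $j$.
Under $\Prob_\theta$, let $(z,z')$ have the density $\rho_{\omega_j,\theta}$, and let $\xi'\sim\mathcal N(0,(\omega_{j-1}^2-\omega_j^2)I_d)$ be independent of it, with $\xi'=0$ for $j=0$.
Put
\[
q\coloneqq q_j(z)-q_{j-1}(z+\xi'),\qquad U\coloneqq q\cdot z' .
\]
Note that neither the function $U$ of $(z,z',\xi')$ nor the law of $\xi'$ depends on $\theta$.
Given $(z,\xi')$, the variable $U$ is normal with mean $q\cdot\theta$ and standard deviation $\omega_j|q|$.
Since $|q|\le4$, we get
\[
\E_\theta U=u_j(\theta)-u_{j-1}(\theta)\quad\text{and}\quad\E_\theta U^2\le32 .
\]
Let $\theta\in X$ and $j\ge1$.
By \eqref{eq:decode} and (a) for $j$ and $j-1$, with probability at least $1-2\eta$ we have $q=p(y)-p(y')$, where $|y-\theta|\le3r_j$ and $|y'-\theta|\le6r_j$.
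In this case, \eqref{eq:jet} yields
\[
|q\cdot\theta|\le|y-\theta|^{3/2}+|y'-\theta|^{3/2}\le20r_j^{3/2}\quad\text{and}\quad|q|\le6r_j^{1/2}.
\]
For $j=0$, both bounds always hold, as $|q|\le2$.
A normal variable deviates from its mean by more than $6\sqrt\Lambda$ standard deviations with probability at most $\eta$, and $6\sqrt\Lambda\,\omega_j\le r_j$.
Consequently,
\begin{equation}\label{eq:Ubound}
\Prob_\theta\bigl(|U|>26r_j^{3/2}\bigr)\le3\eta\qquad\text{for all }\theta\in X .
\end{equation}
If $\theta\in X$ is $j$-frequent, then $\dist(\theta,Y)\le r_j\le r_{j-1}$, and (b) gives $\Prob_\theta(U\ne0)\le2\eta$.

\emph{Step 4: Comparison with the other networks.}
Define
\[
B_{X'}\coloneqq\bigl\{z:\dist(\pi_{X\cup X'}(z),X')>s_j\bigr\},\qquad
B\coloneqq\Bigl\{z:\sum_{X'}\varphi_{X'}1_{B_{X'}}(z)\ge\tfrac14\Bigr\}.
\]
By \eqref{eq:decode}, it holds $\Prob_\theta(z\in B_{X'})\le\eta$ for $\theta\in X'$.
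Writing $F^\lambda_{\omega_j}=F^{\lambda-\lambda^{X'}}_{\omega_j}+F^{\lambda^{X'}}_{\omega_j}$ and applying Proposition~\ref{prop:smooth}(ii), we find
\[
\int_{B_{X'}\times\R^d}|F^\lambda_{\omega_j}|\le2\sqrt n\,\D_{\omega_j}(\lambda-\lambda^{X'})+\eta e/\eps .
\]
Since $1_B\le4\sum_{X'}\varphi_{X'}1_{B_{X'}}$, this implies
\begin{equation}\label{eq:light}
\int_{B\times\R^d}|F^\lambda_{\omega_j}|\le8\sqrt{n\Delta(\omega_j)}+4\eta e/\eps .
\end{equation}
Now, let $\theta\in X$ be not $j$-frequent.
Then, the sets $X'$ with $\dist(\theta,X')>2s_j$ have total weight larger than $\frac12$, and each of them satisfies $\Prob_\theta(z\notin B_{X'})\le\eta$ by \eqref{eq:decode}.
If $z\notin B$, those among them with $z\notin B_{X'}$ have total weight larger than $\frac14$.
Thus, Markov's inequality gives $\Prob_\theta(z\notin B)\le4\eta$.

Let $\tilde U\coloneqq U$ if $z\in B$ and $|U|\le26r_j^{3/2}$, and $\tilde U\coloneqq0$ otherwise.
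Together with Step~3, we have shown $\Prob_\theta(U\ne\tilde U)\le7\eta$ for every $\theta\in X$, frequent or not.
Hence, $\E_\theta|U-\tilde U|\le15\sqrt\eta$ by the Cauchy--Schwarz inequality.
As $\sum_\theta\lambda_\theta\E_\theta\tilde U=\E_{\xi'}\int\tilde UF^\lambda_{\omega_j}\dx z\dx z'$, we conclude from \eqref{eq:light} that
\[
|I_j|\le26r_j^{3/2}\Bigl(8\sqrt{n\Delta(\omega_j)}+4\eta e/\eps\Bigr)+15\sqrt\eta\,e/\eps .
\]
Finally, we sum over $j$.
By \eqref{eq:levels} and $J\le C\Lambda$, it holds $\sum_j2^{-3j/2}\Delta(\omega_j)^{1/2}\le C\sqrt\Lambda\,e$.
Moreover, $\Lambda^{3/2}\eta+\Lambda\sqrt\eta\le C\exp(-\Lambda)\le C\eps$.
Inserting this into \eqref{eq:tele} gives $|\langle h,g_\lambda\rangle|\le C_0\sqrt n\Lambda^2e$.
\end{proof}

\section{Selecting the Parameters Continuously}\label{sec:Select}
Proposition~\ref{prop:structure} leaves us with three tasks, each of which has to be carried out continuously.
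We must thin out the molecules, choose the set $Y$, and write the resulting units into a parameter vector of fixed length.

\paragraph{Thinning Out Convex Combinations}
Maurey's sampling argument, as used in \cite{B93}, does not provide a continuous map.
We replace it by a random projection and a triangulation.

\begin{Proposition}\label{prop:sparse}
Let $(m_i)_{i\in I}$, $2\le|I|<\infty$, be vectors of norm at most $2$ in a Hilbert space, and let $M\ge2$ be an integer.
Then, there is a continuous map $Q\colon\R_{\ge0}^I\to\R_{\ge0}^I$ with $\Vert Q(\mu)\Vert_1=\Vert\mu\Vert_1$, $|\supp Q(\mu)|\le M$ and
\[
\Bigl\Vert\sum_{i\in I}\bigl(\mu_i-Q(\mu)_i\bigr)m_i\Bigr\Vert\le C\Vert\mu\Vert_1\sqrt{\frac{\log|I|}{M}} .
\]
\end{Proposition}
\begin{proof}
We work in the span of the $m_i$ and set $\mathcal K\coloneqq\conv\{\pm m_i\}$.
The expected supremum in \eqref{eq:Mstar} is at most $C\sqrt{\log|I|}$.
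Hence, there is a linear map $T$ into $\R^{M-1}$ such that all elements of $\mathcal K\cap\ker T$ have norm at most $C\sqrt{\log|I|/M}$.
Triangulate the polytope $\conv\{Tm_i\}$ without new vertices, and label each vertex by one index $i$ that is mapped to it.
The barycentric coordinates of this triangulation form a continuous map $b$ from the polytope to the probability vectors on $I$, with $|\supp b(y)|\le M$ and $\sum_ib(y)_iTm_i=y$.
Set $Q(0)\coloneqq0$ and $Q(\mu)\coloneqq\Vert\mu\Vert_1b(\sum_i\mu_iTm_i/\Vert\mu\Vert_1)$ otherwise.
Then, $Q$ is continuous and $\sum_i(\mu_i-Q(\mu)_i)m_i\in2\Vert\mu\Vert_1(\mathcal K\cap\ker T)$.
\end{proof}

\paragraph{Covering the Frequent Locations}
The set $Y$ plays the role of a density net \cite{CDG06}.
Since a greedy choice would jump, we cover the frequent points in rounds, similar to successive sampling for clustering \cite{MP04}.

\begin{Proposition}\label{prop:net}
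Let $\Theta$ be any finite subset of a Hilbert space with $|\Theta|\ge2$, let $\omega>0$, $m\ge1$, and let $S$ be a closed map from $\Z$ to the subsets of $\Theta$.
Assume that for every $\zeta$ there is some $\mu\in\R^\Theta_{\ge0}$ with
\begin{equation}\label{eq:cover}
\Vert\mu\Vert_1<m\quad\text{and}\quad K_\omega\mu>1\text{ on }S(\zeta).
\end{equation}
Then, there is an open map $Y$ with $|Y(\zeta)|\le Cm\log|\Theta|$ and $\dist(\theta,Y(\zeta))\le\omega\sqrt{2\log(2m)}$ for all $\theta\in S(\zeta)$.
\end{Proposition}
\begin{proof}
Choose unit vectors $\psi_\theta$ with $\langle\psi_\theta,\psi_{\theta'}\rangle=K_\omega(\theta,\theta')$, and set $r\coloneqq\omega\sqrt{2\log(2m)}$, $m_t\coloneqq2^{-t}m$ and $S_0\coloneqq S$.
Assume that $S_t$ is closed and satisfies \eqref{eq:cover} with $m_t$ in place of $m$.
If $m_t\le1$, then $S_t$ is empty, because $K_\omega\le1$, and we stop.

Otherwise, the admissible vectors in \eqref{eq:cover} form nonempty convex sets, whose fibers are open as $S_t$ is closed.
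Let $\mu(\zeta)$ be a continuous selection.
By Proposition~\ref{prop:sparse}, there is a continuous $\mu'(\zeta)\ge0$ with the same mass and at most $Cm_t\log|\Theta|$ nonzero entries such that $y\coloneqq\sum_\theta(\mu_\theta-\mu'_\theta)\psi_\theta$ satisfies $\Vert y\Vert^2\le m_t/16$.
The map $Y_t\coloneqq\supp\mu'$ is open, and therefore
\[
S_{t+1}(\zeta)\coloneqq\{\theta\in S_t(\zeta):\dist(\theta,Y_t(\zeta))>r\}
\]
is closed.
For $\theta\in S_{t+1}(\zeta)$, it holds $K_\omega\mu'(\theta)\le m/(2m)$, and hence $\langle y,\psi_\theta\rangle\ge\frac12$.

Let $\nu$ minimize $\D_\omega(\nu)^2-2\Vert\nu\Vert_1$ among the nonnegative vectors supported in $S_{t+1}(\zeta)$.
A minimizer exists, as $\D_\omega(\nu)^2\ge\sum_\theta\nu_\theta^2$.
The optimality conditions read $K_\omega\nu\ge1$ on $S_{t+1}(\zeta)$, with equality on $\supp\nu$.
In particular, $\D_\omega(\nu)^2=\Vert\nu\Vert_1$, and we get
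\[
\tfrac12\Vert\nu\Vert_1\le\Bigl\langle y,\sum_\theta\nu_\theta\psi_\theta\Bigr\rangle\le\Vert y\Vert\,\Vert\nu\Vert_1^{1/2}.
\]
Thus, $\Vert\nu\Vert_1\le m_t/4$, and $\frac32\nu$ satisfies \eqref{eq:cover} for $S_{t+1}$ and $m_{t+1}$.
This completes the induction.
Since $\sum_tm_t\le2m$, the union $Y$ of the maps $Y_t$ has the desired properties.
\end{proof}

\paragraph{Assigning Units to Slots}
A sparse vector indexed by a large set is not yet a parameter vector.
The following construction moves a unit only while its coefficient is zero.

\begin{Proposition}\label{prop:slots}
Let $\theta_1,\dots,\theta_P\in\R^p$ be distinct, $t>0$, and let $V_1,\dots,V_P\colon\Z\to\R^q$ be continuous maps, of which at most $s$ are nonzero at each point.
Then, there are continuous maps $w_j\colon\Z\to\R^p$ and $v_j\colon\Z\to\R^q$, $j=1,\dots,2s$, such that $v_j=0$ unless $w_j\in\{\theta_1,\dots,\theta_P\}$, and
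\[
\sum_{i=1}^P\Bigl|V_i-\sum_{j:\,w_j=\theta_i}v_j\Bigr|\le st .
\]
\end{Proposition}
\begin{proof}
Starting at $0$, place open intervals $H_1,\dots,H_P$ of lengths $2\min\{1,|V_i|/t\}$ next to each other.
They lie in $[0,2s]$, and their endpoints are continuous on $\Z$.
Let $V_i'\coloneqq(1-t/|V_i|)_+V_i$, read as $0$ if $V_i=0$, and $\beta_{ij}\coloneqq(\dist(j,\R\setminus H_i)-\frac14)_+$.
We define the continuous maps
\[
w_j\coloneqq2\sum_i\operatorname{length}\bigl(H_i\cap[j-\tfrac14,j+\tfrac14]\bigr)\,\theta_i,\qquad
v_j\coloneqq\sum_i\frac{\beta_{ij}V_i'}{\max\{\frac14,\sum_{j'}\beta_{ij'}\}} .
\]
For each $j$, at most one $\beta_{ij}$ is positive, and then $w_j=\theta_i$.
If $V_i'\ne0$, then $H_i$ has length $2$, and an integer $j$ closest to its midpoint has $\beta_{ij}\ge\frac14$.
Consequently, $\sum_{j:w_j=\theta_i}v_j=V_i'$ for all $i$.
The claim follows from $|V_i-V_i'|\le\min\{t,|V_i|\}$.
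\end{proof}

\paragraph{Near-Best Approximation}
We can now combine the pieces.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property.
Let $d\ge2$, $n\ge1$, $\eps,\delta\in(0,\frac12]$ and $N\ge C\delta^{-2}dn\log^5(2n/\eps)$.
Then, there exists a continuous map $A\colon\Hi\to\R^N\times(\R^d)^N$ such that
\[
\Vert f-R(A(f))\Vert\le(1+\delta)E_{n,\eps}(f)\qquad\text{for all }f\in\Hi .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: The mixture.}
Let $f_0$ be $f$ minus its orthogonal projection onto the linear functions $x\mapsto b\cdot x$.
For $X\in\mathcal X$, set
\[
e_X(f)\coloneqq\min_\lambda\bigl\{\Vert f_0-g_\lambda\Vert+\eps\Vert\lambda\Vert_1\bigr\},\qquad e(f)\coloneqq\frac\eps2+\min_{X\in\mathcal X}e_X(f),
\]
where $\lambda$ ranges over the symmetric signed measures supported in $X$.
These functions are continuous in $f$.
Consider a network $g$ with $n$ neurons and path norm $B$.
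Its odd part is linear, so its even part is at distance at most $\Vert f-g\Vert$ from $f_0$.
This even part equals $g_\lambda$ for a symmetric $\lambda$ with at most $2n$ atoms and $\Vert\lambda\Vert_1\le B/2$.
Moving the atoms symmetrically to nearest points of $\Theta$ changes $g_\lambda$ by at most $\eps B/2$.
Comparing with \eqref{eq:bench}, we obtain
\begin{equation}\label{eq:eE}
e(f)\le E_{n,\eps}(f)-\eps/2 .
\end{equation}
Let $\varphi(f)$ be the probability vector proportional to $((e(f)-e_X(f))_+)_{X\in\mathcal X}$.
It is well defined and continuous in $f$.

\emph{Step 2: Frequent locations.}
Let $S_j(f)$ be the set of points that are $j$-frequent for $\varphi(f)$.
By \eqref{eq:frequent}, the map $S_j$ is closed.
The vector $\mu=4\sum_X\varphi_X(f)1_X$ has mass at most $8n$ and satisfies $K_{2s_j}\mu\ge2\exp(-\frac12)>1$ on $S_j(f)$.
Hence, Proposition~\ref{prop:net} applies with $\omega=2s_j$ and $m=9n$.
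Since $\log(18n)\le3\Lambda$, the resulting covering radius is at most $2s_j\sqrt{6\Lambda}\le r_j$.
Taking the union over $j=0,\dots,J$, we get an open map $Y$ with $|Y(f)|\le Cdn\Lambda^2$ that satisfies the assumption of Proposition~\ref{prop:structure} for every $f$.

\emph{Step 3: Coefficients.}
Let $\mathcal C(f)$ be the set of all $(v,\mu)\in(\R^d)^\Theta\times\R^\M_{\ge0}$ such that $v_\theta=0$ for $\theta\notin Y(f)$ and
\[
\Vert\mu\Vert_1<2C_0\sqrt n\Lambda^2e(f),\qquad
\Bigl\Vert f_0-\sum_{\theta\in\Theta}G(\theta,v_\theta)-\sum_{m\in\M}\mu_mm\Bigr\Vert<e(f).
\]
This set is convex.
It is nonempty by Proposition~\ref{prop:structure}, applied to $f_0$, $e(f)$ and minimizers $\lambda^X$, because $\varphi_X(f)>0$ implies $e_X(f)<e(f)$.
Its fibers are open, since $Y$ is open and $e$ is continuous.
We choose a continuous selection and replace $\mu$ by $Q(\mu)$ from Proposition~\ref{prop:sparse} with $M=\lceil C_1\delta^{-2}dn\Lambda^5\rceil$.
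If the absolute constant $C_1$ is large enough, this adds an error of at most
\[
C\sqrt n\Lambda^2e(f)\sqrt{d\Lambda/M}\le\delta e(f).
\]
Expanding the molecules, we obtain continuous maps $V_\theta\colon\Hi\to\R^d$, of which at most $s\le C\delta^{-2}dn\Lambda^5$ are nonzero at each $f$, with
\[
\Bigl\Vert f_0-\sum_{\theta\in\Theta}G(\theta,V_\theta(f))\Bigr\Vert\le(1+\delta)e(f).
\]
Proposition~\ref{prop:slots} with $t=\eps/(4s)$ provides continuous $w_j,v_j$, $j=1,\dots,2s$, such that $\sum_{j:v_j\ne0}G(w_j,v_j)$ differs from this sum by at most $\eps/4$.

\emph{Step 4: Returning to ReLU neurons.}
Put $\tau\coloneqq(\eps/12)^2(1+\sum_j|v_j|)^{-3}$ and
\[
G_j(x)\coloneqq\frac2\tau\Bigl(\bigl((w_j+\tau v_j)\cdot x\bigr)_+-(w_j\cdot x)_+\Bigr)-v_j\cdot x .
\]
If $v_j=0$, then $G_j=0$.
Otherwise, $w_j$ is a unit vector, and the normalization $w_j'$ of $w_j+\tau v_j$ satisfies $|w_j-w_j'|\le2\tau|v_j|$.
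We have $|G_j(x)|\le|v_j\cdot x|$ everywhere, and $G_j=G(w_j,v_j)$ wherever $w_j\cdot x$ and $w_j'\cdot x$ have the same sign.
By \eqref{eq:wedge}, it follows that
\[
\Vert G_j-G(w_j,v_j)\Vert\le\Vert G(w_j',v_j)-G(w_j,v_j)\Vert\le3\tau^{1/2}|v_j|^{3/2},
\]
and these errors sum to at most $\eps/4$.
Finally, we collect $f-f_0$ and the terms $-v_j\cdot x$ in a single linear function $b\cdot x=(b\cdot x)_+-(-b\cdot x)_+$.
Thus, $f-f_0+\sum_jG_j$ is a network of width $4s+2$ whose parameters are continuous in $f$, and we pad it with zero neurons.
By \eqref{eq:eE}, its error is at most $(1+\delta)e(f)+\eps/2\le(1+\delta)E_{n,\eps}(f)$.
\end{proof}

The \emph{manifold width} $\delta_q(\mathcal K)$ of a class $\mathcal K\subset\Hi$ is the infimum of the worst-case errors on $\mathcal K$ over all continuous encoders into $\R^q$ and continuous decoders \cite{DHM89}.
As best approximation by networks is discontinuous, lower bounds for these widths do not apply to it directly.
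Since $R$ is continuous, Theorem~\ref{thm:upper} with $\delta=\frac12$ shows that they carry over nevertheless.

\begin{corollary}
For every $\mathcal K\subset\Hi$ and $q\ge Cd^2n\log^5(2n/\eps)$, it holds $\sup_{f\in\mathcal K}E_{n,\eps}(f)\ge\frac23\delta_q(\mathcal K)$.
\end{corollary}

\paragraph{General Inputs and Activations}
Propositions~\ref{prop:sparse}--\ref{prop:slots} use neither the Gaussian measure nor the ReLU.
Applying them to complete networks gives a weaker, but much more general result.

\begin{Proposition}\label{prop:general}
Let $\nu$ be a probability measure on $\R^d$ with $\int(v\cdot x)^2\dx\nu\le|v|^2$ for all $v$, and let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$.
For $B\ge1$, let $\Sigma\subset L^2(\nu)$ be the set of networks $\sum_{j=1}^na_j\sigma(w_j\cdot x+b_j)$ with $|a_j|,|w_j|,|b_j|\le B$.
Then, for $\eps\in(0,\frac12]$, there is a continuous map from $L^2(\nu)$ to the parameters of a $\sigma$-network of width at most $Cdn^2\log^2(2nB/\eps)$ whose error is at most $8(\dist(f,\Sigma)+\eps)$ for all $f$.
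\end{Proposition}
\begin{proof}
Discretizing the parameters gives an $\eps$-net $\Sigma_0\subset\Sigma$ with $0\in\Sigma_0$ and $\log|\Sigma_0|\le Cdn\log(2nB/\eps)$.
We may assume $|\Sigma_0|\ge2$.
All elements of $\Sigma$ have norm at most $2nB^2$.
Let $\omega$ run through $\eps,2\eps,4\eps,\dots$ up to the first value exceeding $2nB^2$.
The map $S(f)=\{g\in\Sigma_0:\Vert f-g\Vert\le\omega\}$ is closed and satisfies \eqref{eq:cover} with $m=9$, as we can put mass $8$ on any of its points.
Let $Y(f)$ consist of $0$ and the sets from Proposition~\ref{prop:net} for all these $\omega$.
Then, $Y$ is open and $|Y(f)|\le s$ for some $s\le Cdn\log^2(2nB/\eps)$.

Set $D=\dist(f,\Sigma_0)\le\dist(f,\Sigma)+\eps$.
If $D>2nB^2$, then $\Vert f\Vert\le2D$.
Otherwise, the smallest $\omega\ge D$ yields $g\in Y(f)$ with $\Vert f-g\Vert\le(1+\sqrt{2\log18})\omega<7\max\{D,\eps\}$.
By the selection principle, there is a continuous probability vector supported in $Y(f)$ whose mixture has error less than $7(\dist(f,\Sigma)+\eps)$.
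It remains to apply Proposition~\ref{prop:slots} with $t=\eps/(2nB^2s)$, where the points $\theta_i$ are parameter vectors of the elements of $\Sigma_0$.
Each of the $2s$ slots contributes $n$ neurons.
\end{proof}

\section{Necessity of Overparameterization}\label{sec:Lower}
The factor $d$ in Theorem~\ref{thm:upper} is needed already for targets that are networks with $n$ neurons.
The reason is that the neurons of such a target are unordered, whereas a parameter vector is ordered.
Obstructions of this kind are known for set prediction \cite{HSF23}, and a bound of the same order appears for weighted frames in \cite{DLS24}.

\begin{theorem}\label{thm:lower}
Let $d,n\ge2$, $L\ge1$ and $0\le\eps\le(300L)^{-1}d^{-3/2}n^{-4}$.
If $A\colon\Hi\to\R^N\times(\R^d)^N$ is continuous and $\Vert f-R(A(f))\Vert\le L\,E_{n,\eps}(f)$ for all $f\in\Hi$, then $N\ge d\lfloor n/2\rfloor$.
\end{theorem}
\begin{proof}
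Set $k\coloneqq\lfloor n/2\rfloor$ and $\alpha\coloneqq\pi/(4k)$, so that $\sin\alpha\ge1/n$.
We may assume $N\le dn$.
For $i=1,\dots,k$, let $c_i\coloneqq(\cos(i\pi/k),\sin(i\pi/k),0,\dots,0)$, and let $u_i$ range over the unit sphere of $c_i^\perp$, which we identify with $\Sph^{d-2}$.
Define
\[
\theta_i^\pm\coloneqq c_i\cos\alpha\pm u_i\sin\alpha,\qquad f_u(x)\coloneqq\sum_{i=1}^k\bigl((\theta_i^+\cdot x)_++(\theta_i^-\cdot x)_+\bigr).
\]
The $2k$ lines $\R\theta_i^\pm$ enclose pairwise angles of at least $2\alpha$.
Further, $f_u$ is continuous in $u$ and invariant under each flip $u_i\mapsto-u_i$.
With $(a,w)=A(f_u)$, our assumption gives
\begin{equation}\label{eq:small}
\Vert f_u-R(a,w)\Vert\le2Ln\eps\le\tfrac1{150}d^{-3/2}n^{-3}.
\end{equation}

First, we claim that for each $\theta=\theta_i^\pm$, some $w_j\ne0$ spans a line at an angle less than $\alpha$ from $\R\theta$.
Assume the contrary and write $x=x'+t\theta$ with $x'\perp\theta$.
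Then, $f_u-R(a,w)$ is the sum of $t_+$ and at most $2dn$ neurons, whose unit directions $\theta'$ are such that $\theta'\cdot x'$ is centered normal with standard deviation at least $1/n$.
Let $t_0\coloneqq1/(4dn^2)$.
Each event $|\theta'\cdot x'|\le t_0$ has probability at most $nt_0$.
Hence, with probability at least $\frac12$ in $x'$, all these neurons are affine in $t\in[-t_0,t_0]$.
The squared distance of $t_+$ from the affine functions in $L^2([-t_0,t_0])$ is $t_0^3/24$, and the standard normal density exceeds $\frac15$ on this interval.
We conclude that $\Vert f_u-R(a,w)\Vert\ge(t_0^3/240)^{1/2}\ge\frac1{128}d^{-3/2}n^{-3}$, which contradicts \eqref{eq:small}.

By the claim, the functions
\[
b_{ij}^\pm(u)\coloneqq\bigl(|w_j\cdot\theta_i^\pm|-|w_j|\cos\alpha\bigr)_+,\qquad
b_{ij}\coloneqq\frac{b^+_{ij}}{\sum_{j'}b^+_{ij'}}-\frac{b^-_{ij}}{\sum_{j'}b^-_{ij'}}
\]
are well defined and continuous in $u$.
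For each $j$, at most one of the $2k$ numbers $b_{ij}^\pm$ is positive.
Thus, the rows $(b_{ij})_{j=1}^N$ are nonzero, have disjoint supports and each sum to zero.
Flipping $u_i$ changes the sign of the $i$-th row and preserves the others.
The Borsuk--Ulam theorem for products, applied to $\Psi_i=(\sum_jj^lb_{ij})_{l=1}^{d-2}$, provides a point $u$ with
\[
\sum_{j=1}^Nj^lb_{ij}(u)=0\qquad\text{for all }i=1,\dots,k\text{ and }l=0,\dots,d-2 .
\]
For $d=2$, every $u$ has this property.
Since Vandermonde matrices are invertible, every row has at least $d$ nonzero entries at this point.
As the supports are disjoint, we get $N\ge dk$.
\end{proof}

\section{Conclusions}\label{sec:Concl}
We have quantified the discontinuity of best approximation by shallow ReLU networks with Gaussian inputs.
For polynomially small $\eps$, a continuous scheme can compete with all networks of width $n$, simultaneously for all targets, exactly when its width reaches $dn$, up to logarithmic factors.

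Several questions remain.
We do not know whether the logarithms can be removed, and in particular whether Theorem~\ref{thm:upper} has a counterpart for $\eps=0$.
Our proof of the near-linear bound relies on Proposition~\ref{prop:smooth}(i), which is specific to networks without biases and to the rotation invariance of the inputs.
Beyond this setting, we only have the quadratic bound of Proposition~\ref{prop:general}.
Finally, the construction is an existence result.
It provides neither an efficient algorithm nor a bound on the modulus of continuity.

\end{document}
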